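# A Dimension-Free Criterion for the Regime-Switching ODE Limit of Least Mean Square Algorithms With Stationary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—The least mean square (LMS) algorithm with step size $\mu$, tracking a Markov chain that jumps at rate $O(\mu)$, is known to converge to a regime-switching ordinary differential equation (ODE) when the dimension and the signal law are fixed and an averaging condition holds. We give a necessary and sufficient condition, valid in any dimension, for stationary signals with bounded covariance whose regressors satisfy $\mu|\varphi_n|^2\le1$. On a finite horizon, the mean square deviation of the estimates and predictions from those of the ODE is comparable, up to $O(\mu^2)$, to a variational quantity determined by the signal law. The constants involve neither the dimension nor a mixing rate. For signals driven by a reversible Markov chain with nonnegative spectrum, this quantity is at most a constant times the mean square of a sample average over $1/\mu$ steps. Under additional excitation, spectral gap, moment, and smallness conditions, the upper bound for the estimates holds for all times, with a squared logarithmic factor. Without reversibility, averaging is not sufficient in growing dimension: we construct regressors that average to the identity matrix, yet drive LMS to a switching ODE with a different drift matrix.

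**Index Terms**—Adaptive filtering, high-dimensional regression, limit theorems, Markov chain, regime switching, stochastic approximation, tracking.

## I. INTRODUCTION

This paper asks when the LMS algorithm can be replaced by its averaged dynamics while it tracks a parameter that jumps among finitely many values. Yin and Krishnamurthy [19, Theorem 3.5] considered jumps that occur on the time scale of adaptation. They proved that the interpolated estimates converge weakly to the solution of

$$\dot X(t)=A(\theta(t)-X(t)),$$

where $A$ is the regressor covariance and $\theta(\cdot)$ is a continuous-time Markov chain. Their theorem gives a sufficient condition for a fixed signal law in a fixed dimension $r$. We determine the order of the approximation error, and allow both $r$ and the signal law to vary with the step size.

### A. Motivation

An adaptive filter averages about $1/\mu$ observations. In applications, the number of coefficients and the memory of the data need not be negligible on this scale. The general bound of [14] for linear stochastic approximation is of order $\mu r t_{\rm mix}$, up to logarithms, where $t_{\rm mix}$ is the mixing time of the data. This charges every coordinate for the slowest mode of the signal. We look for the quantity that governs the error for a given signal law.

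### B. Main Results

Except where noted, the signals are stationary within each regime, the regressor covariance is normalized, $\mu|\varphi_n|^2\le1$, and the jump rate is $O(\mu)$.

1) Section III introduces a quantity $\Delta$ that depends only on the signal law, the drift matrices, and $\mu$. On a finite horizon, the mean square deviation of the estimates and predictions from the ODE is bounded above and below by multiples of $\Delta$, up to $O(\mu^2)$. If the gradient noise $\varphi_ne_n$ is a martingale difference, the noise power is bounded, and $\mu\sup|\varphi_n|^2\to0$, then $\Delta\to0$ is also necessary and sufficient for the estimates alone to follow the usual ODE. For a fixed ergodic signal law, second moments suffice and no bound on the regressors is needed.

2) Section IV treats signals driven by a reversible chain with nonnegative spectrum. Here $\Delta$ is controlled by the error in the law of large numbers over $1/\mu$ steps, with an absolute constant. If the covariance is uniformly positive definite, the relaxation time is $O(1/\mu)$, the noise has bounded fourth moments, and $\Delta$ is small, the bound for the estimates extends to all times at the cost of a factor $\log^2(1/\mu)$.

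3) Section V gives two examples in which the gain over $\mu rt_{\rm mix}$ is unbounded. In the first, the order of the error is given by a mean hitting time.

4) Section VI shows that reversibility cannot be omitted. In growing dimension, sample covariances may converge in operator norm while LMS follows a different switching ODE.

### C. Context

The closest work is [19]. Related switching limits were obtained for occupation measure estimates in [20] and for sign algorithms in [8], [18]. Tracking bounds under excitation conditions appear in [7], [10].

For a constant parameter and Markovian data, finite-time bounds are proved in [16] and sharpened in [14], and steady-state approximations are developed in [21]. These papers cover more general recursions than LMS. A mixing-time factor is unavoidable in the worst case [2], so an improvement has to depend on the individual signal law. Hitting times enter the complexity bounds of [5], and high-dimensional limits for independent data are derived in [4]. Necessary and sufficient noise conditions are known for almost sure convergence with decreasing steps [12], [17]. We know of no earlier two-sided estimate of the present kind.

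Several of our tools are classical. The energy inequality (19) is the $H^\infty$ property of LMS [9]. Martingale–coboundary decompositions go back to Gordin [6] and are standard in stochastic approximation [1]. The resolvent method for reversible chains is due to Kipnis and Varadhan [11]. The new step is to include the random matrix $\varphi\varphi'$ in the resolvent, so that the remainder has the form that the energy inequality controls. The example of Section VI draws on the logarithmic loss in triangular truncation, known from [15], and on the view of error feedback as a frequency-dependent filter [3].

We measure the error from the ODE solution, not from $\theta_n$. The bound $E|\widehat\theta_n-\theta_n|^2=O(\mu)$ stated in [19, Corollary 3.2] cannot hold when the jump rate is $\mu$, and we do not use it. To see this, take $\varphi_n=1$, $e_n=0$, $\widehat\theta_0=0$, and states $\pm1$. In $\lfloor1/(2\mu)\rfloor$ steps the estimate moves by at most $1$, whereas the parameter moves by $2$ with probability bounded away from zero.

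A prime denotes transposition and $|\cdot|$ the Euclidean or operator norm. The positive constants $K,c$ may change from line to line. Proofs are in the Appendix.

## II. FORMULATION

The observations are

$$y_n=\varphi_n'\theta_n+e_n,\qquad \varphi_n,\theta_n\in\mathbb R^r,\quad e_n\in\mathbb R.\tag{1}$$

### A. Assumptions on the Markov Chain

**(A1)** We have $\theta_n=a_{\alpha_n}$, where $|a_i|\le1$ and $\alpha_n$ is a Markov chain on $\{1,\dots,m\}$ with transition matrix $I+\varepsilon Q$. Here $Q$ is a generator with $\max_i|q_{ii}|\le\bar q$, and $0<\varepsilon\le\mu\le1/2$, $\varepsilon\bar q\le1/2$.

Rescaling $Q$ covers any $\varepsilon=O(\mu)$. Irreducibility is not needed.

### B. LMS Algorithm

Starting from a deterministic $\widehat\theta_0$ with $|\widehat\theta_0|\le2$, set

$$\widehat\theta_{n+1}=\widehat\theta_n+\mu\varphi_n(y_n-\varphi_n'\widehat\theta_n).\tag{2}$$

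A superscript $\mu$ denotes piecewise constant interpolation, so $\widehat\theta^\mu(t)=\widehat\theta_{\lfloor t/\mu\rfloor}$. Given symmetric matrices $0\le A_i\le I$, let $X^\mu$ solve

$$\dot X^\mu(t)=A_{\alpha^\mu(t)}\big(\theta^\mu(t)-X^\mu(t)\big),\qquad X^\mu(0)=\widehat\theta_0.\tag{3}$$

*Remark 2.1:* Let $\varepsilon=\mu$, and let $X$ solve (3) with $\alpha^\mu$ replaced by a continuous-time chain with generator $Q$. The rows of $I+\mu Q$ and $e^{\mu Q}$ differ by $O(\mu^2)$ in total variation. The chains can therefore be coupled to agree at all grid points of $[0,T+1]$, except with probability $O(\mu)$. They then differ only on grid intervals containing a jump. Hence $E\sup_{t\le T}|X^\mu(t)-X(t)|^2\le K\mu$, where $K$ depends only on $T$ and $\bar q$.

### C. Assumptions on the Signals

**(A2)** There are a probability space $(S,\pi)$, Markov kernels $P_1,\dots,P_m$ preserving $\pi$, and square-integrable functions $\psi_i:S\to\mathbb R^r$ and $\eta_i:S\to\mathbb R$ with $\pi(\psi_i\psi_i')\le I$. Given the entire regime path, $(Z_n)$ is a Markov chain with initial law $\pi$ and transition kernel $P_{\alpha_n}$ at time $n$, and

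$$\varphi_n=\psi_{\alpha_n}(Z_n),\qquad e_n=\eta_{\alpha_n}(Z_n).$$

**(A3)** $\gamma:=\mu\max_i\operatorname{ess\,sup}|\psi_i|^2\le1$.

Put $\sigma^2=\max_i\pi(\eta_i^2)$. We call the model *centered* if $A_i=\pi(\psi_i\psi_i')$ and $\pi(\psi_i\eta_i)=0$ for every $i$. This is the case of interest. Noncentered models arise when signals are truncated.

*Remark 2.2:* Every stationary square-integrable signal independent of the regime has the form in (A2), after a change of units: let $Z_n$ be its history up to time $n$. No mixing is assumed. The condition also lets the regime alter the signals. It does not cover autoregressions whose state is carried between regimes with different invariant laws.

## III. A CRITERION FOR THE SWITCHING ODE LIMIT

### A. The Averaging Defect

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2(\pi)$ norm and inner product, and let $H=L^2(\pi;\mathbb R^r)$. When the parameter exceeds the estimate by $v$, the LMS direction differs from the ODE direction by

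$$g_{i,v}=(\psi_i\psi_i'-A_i)v+\psi_i\eta_i.\tag{4}$$

Under (A3), $g_{i,v}\in H$. For $f,g\in H$ define

$$C_i(f)=\|f\|^2+\|\psi_i'f\|^2+\mu^{-1}\big(\|f\|^2-\|P_if\|^2\big),\tag{5}$$

$$D_i(g)=\inf\big\{C_i(f)+\|p\|^2+\|\rho\|^2:\ g=\mu^{-1}(I-P_i)f+\psi_ip+\rho\big\},\tag{6}$$

where $f,\rho\in H$ and $p\in L^2(\pi)$ is scalar. Both $C_i^{1/2}$ and $D_i^{1/2}$ are seminorms. The *averaging defect* is

$$\Delta=\max_i\sup_{|v|\le1}D_i(g_{i,v}).\tag{7}$$

In (6), $f$ produces a telescoping sum and a martingale, $p$ is a perturbation of the observation, and $\rho$ is a remainder. The term $\|\psi_i'f\|^2$ requires the telescoping part to be small as seen by the current regressor.

A single linear equation gives a nearly optimal decomposition. Let

$$L_i=\mu^{-1}(I-P_i)+\psi_i\psi_i'+I.\tag{8}$$

**Lemma 3.1:** Under (A2) and (A3), $L_i$ is invertible on $H$, and $h=L_i^{-1}g$ satisfies

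$$\tfrac12D_i(g)\le C_i(h)\le9D_i(g),\qquad C_i(h)\le2\langle g,h\rangle.\tag{9}$$

### B. Two-Sided Error Bounds

We compare both the estimates and their predictions with those of the ODE:

$$\mathcal E_T=\sup_{\alpha_0,\widehat\theta_0}\Big\{\sup_{t\le T}E|\widehat\theta^\mu(t)-X^\mu(t)|^2+\mu\sum_{n<T/\mu}E\big[\varphi_n'(\widehat\theta_n-X^\mu(n\mu))\big]^2\Big\}.\tag{10}$$

The outer supremum is over all initial regimes and all $|\widehat\theta_0|\le2$. If the regressors are bounded independently of $\mu$, the second term is at most a constant times the first.

**Theorem 3.2:** Assume (A1)–(A3) and let $T\ge1$. There is a constant $K$, depending only on $T$ and $\bar q$, such that

$$\mathcal E_T\le K(\Delta+\mu^2),\qquad \Delta\le K(\mathcal E_T+\mu^2).\tag{11}$$

Moreover, for all initial data,

$$E\sup_{t\le T}|\widehat\theta^\mu(t)-X^\mu(t)|^2\le K\big((1+\sigma)\sqrt\Delta+\mu^2\big).\tag{12}$$

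**Corollary 3.3:** Fix $T\ge1$. Consider a sequence of models satisfying (A1)–(A3), with $\mu\to0$ and with $\bar q,\sigma$ bounded. The dimension, the number of regimes, and the signal law may vary arbitrarily.

i) $\mathcal E_T\to0$ if and only if $\Delta\to0$.

ii) Suppose also that the models are centered, $P_i(\psi_i\eta_i)=0$ for all $i$, and $\gamma\to0$. Then $\sup_{t\le T}|\widehat\theta^\mu(t)-X^\mu(t)|\to0$ in probability for every sequence of initial data if and only if $\Delta\to0$.

The noise condition in ii) holds for independent zero-mean errors that are independent of the regressors.

### C. Fixed Signal Laws

**Corollary 3.4:** Fix a centered model satisfying (A1) and (A2), with every $P_i$ ergodic, and let $\varepsilon=\mu\to0$. Condition (A3) is not assumed. Then $(\widehat\theta^\mu,\theta^\mu)$ converges weakly to $(X,\theta)$, where $\theta(t)=a_{\alpha(t)}$, the chain $\alpha(\cdot)$ has generator $Q$, and $\dot X=A_{\alpha(t)}(\theta(t)-X)$.

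*Remark 3.5:* The estimate behind the upper bound, Lemma A.1, does not require stationarity. For bounded nonstationary signals satisfying the averaging condition of [19, Theorem 3.5], it gives $E\sup_{t\le T}|\widehat\theta^\mu-X^\mu|^2\to0$. See Appendix D.

## IV. REVERSIBLE SIGNALS

### A. Reduction to a Law of Large Numbers

Fix a regime and omit its index. For the stationary chain with kernel $P$, put

$$V(g)=E\Big|\frac1N\sum_{n=0}^{N-1}g(Z_n)\Big|^2,\quad N=\lceil1/\mu\rceil,\qquad R=\big(I+\mu^{-1}(I-P)\big)^{-1}.$$

**Theorem 4.1:** Assume (A1)–(A3), and let $P$ be reversible with respect to $\pi$.

i) There is an absolute constant $K$ such that, for every $g\in H$,

$$D(g)\le4\langle g,Rg\rangle\le K\big(V(g)+\mu\|g\|^2\big).\tag{13}$$

ii) If the spectrum of $P$ is nonnegative, then the three quantities

$$D(g),\qquad\langle g,L^{-1}g\rangle,\qquad\inf_{p\in L^2(\pi)}\big\{\|p\|^2+V(g-\psi p)\big\}\tag{14}$$

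are within absolute constant factors of one another.

Lazy reversible chains have nonnegative spectrum. If ii) applies to every regime, taking $p=0$ gives

$$\mathcal E_T\le K\Big(\max_i\sup_{|v|\le1}V_i(g_{i,v})+\mu^2\Big).$$

Thus the ODE approximation is as accurate as the law of large numbers, in every dimension. Conversely, $\mathcal E_T\to0$ forces that law to hold after a perturbation of the observations that vanishes in mean square.

In a centered model, $\langle g,Rg\rangle\le\mu t_{\rm rel}\|g\|^2$ for $g=g_{i,v}$, where the relaxation time $t_{\rm rel}$ is the inverse spectral gap. So (13) is never worse than order $\mu rt_{\rm rel}$ when $\|g\|^2=O(r)$.

### B. Infinite Horizon

**Theorem 4.2:** Assume (A1)–(A3) for a centered model. Suppose that every $P_i$ is reversible, with nonnegative spectrum and relaxation time at most $\kappa/\mu$. Suppose also that $A_i\ge\lambda I$ with $\lambda>0$, and that $\pi(\eta_i^4)\le\kappa$. If $\Delta\le\lambda^2/36$, then

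$$\sup_{t\ge0}E|\widehat\theta^\mu(t)-X^\mu(t)|^2\le K\big(\Delta\log^2(1/\mu)+\mu^2\big),\tag{15}$$

where $K$ depends only on $\lambda$, $\kappa$, and $\bar q$.

## V. EXAMPLES

Both examples are centered, have the same signals in every regime, and assume (A1) and $\mu r\le1$.

### A. Tracking Values on a Graph

Let $Z_n$ be the lazy simple random walk on a connected vertex-transitive graph with $r$ vertices. Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_r\ge0$ be its eigenvalues. At vertex $x$, the regressor is $\sqrt r$ times the $x$th unit vector, and $\eta=0$. Thus $A=I$.

Put $b=r1_{\{x\}}$. Coordinate $x$ of $g_v$ is $(b-1)v_x$, and $L$ acts on that coordinate as $R^{-1}+b\langle b,\cdot\rangle$. By transitivity,

$$\langle b,Rb\rangle=1+G,\qquad G=\sum_{j\ge2}\frac{\mu}{\mu+1-\lambda_j}.$$

Since $R1=1$, the rank-one inversion formula gives

$$\langle g_v,L^{-1}g_v\rangle=|v|^2\Big(G-\frac{G^2}{2+G}\Big)=\frac{2G}{2+G}|v|^2.$$

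Theorem 4.1 ii) now yields, with absolute constants,

$$\Delta\asymp\min\{1,\mu t_{\rm av}\},\qquad t_{\rm av}=\sum_{j\ge2}(1-\lambda_j)^{-1}.\tag{16}$$

Here $t_{\rm av}$ is the mean hitting time between two independent uniform vertices [13]. On a discrete torus of fixed dimension $d$, the orders compare as follows.

| $d$ | $rt_{\rm mix}$ | $t_{\rm av}$ |
|---|---|---|
| $1$ | $r^3$ | $r^2$ |
| $2$ | $r^2$ | $r\log r$ |
| $\ge3$ | $r^{1+2/d}$ | $r$ |

### B. Inputs With Unequal Memories

Let $Z_n$ consist of independent uniform signs $x_0,\dots,x_r$. At each step, sign $j$ is resampled independently with probability $1/\tau_j$, where $\tau_0=1$ and $\tau_1\ge\dots\ge\tau_r\ge1$. Take $\psi=(x_1,\dots,x_r)'$ and $\eta=\sigma x_0$.

Coordinate $j$ of $g_v$ is $\sigma x_jx_0+\sum_{l\ge1,\,l\ne j}v_lx_jx_l$. These products are orthonormal eigenfunctions of $R$, and the eigenvalue of $x_jx_l$ is at most $\mu\min(\tau_j,\tau_l)$. By (13),

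$$\Delta\le4\mu(\tau_2+\dots+\tau_r+\sigma^2r).$$

The mixing time is at least of order $\tau_1$, which does not appear in this bound.

## VI. A DIFFERENT SWITCHING LIMIT FOR NONREVERSIBLE SIGNALS

**Theorem 6.1:** There is a sequence of stationary ergodic regressor processes, independent of the regime, and step sizes with $r\to\infty$ and $\mu r\to0$, such that $|\varphi_n|^2=r$, $E\varphi_n\varphi_n'=I$, and

$$\Big|\sum_{n=k}^{l}(\varphi_n\varphi_n'-I)\Big|\le4r\qquad\text{for all }k\le l,\tag{17}$$

with the following property. Assume (A1) and $e_n=0$, and let the $a_i$ and $\widehat\theta_0$ lie in the plane of the first two coordinates. Then

$$E\sup_{t\le T}|\widehat\theta^\mu(t)-Y^\mu(t)|^2\le K/\log^2r,$$

where $K$ depends only on $T$ and $\bar q$, and $Y^\mu$ is the solution in that plane of

$$\dot Y^\mu=\frac12\begin{pmatrix}1&-1\\1&1\end{pmatrix}(\theta^\mu-Y^\mu),\qquad Y^\mu(0)=\widehat\theta_0.\tag{18}$$

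By (17), the sample covariance over $t/\mu$ steps tends to $I$ in operator norm, along every sample path, for each $t>0$. The right side of (13) therefore tends to zero for $g=g_v$, uniformly in $|v|\le1$. Nevertheless, the estimates approach the parameter at half the predicted rate and rotate around it.

## VII. CONCLUSION

For stationary signals satisfying (A3), the averaging defect determines the order of the finite-horizon error of the switching ODE approximation, up to $O(\mu^2)$. For reversible signals it is controlled by a law of large numbers. For nonreversible signals in growing dimension, averaging need not even identify the drift.

We have not determined whether the logarithmic factor in (15) can be removed. An extension of the two-sided bound to autoregressions with Markov regime also remains open.

## APPENDIX: PROOFS OF RESULTS

### A. Proof of Lemma 3.1

Omit the regime index. Since $P$ is a contraction and

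$$2\langle(I-P)u,u\rangle=\|u\|^2-\|Pu\|^2+\|u-Pu\|^2,$$

we have $\langle Lu,u\rangle\ge\|\psi'u\|^2+\|u\|^2$ and $C(u)\le2\langle Lu,u\rangle$. The bounded operator $L$ is thus invertible by the Lax–Milgram theorem, and the last inequality in (9) follows.

The choice $(f,p,\rho)=(h,\psi'h,h)$ in (6) gives $D(g)\le2C(h)$. Conversely, take any admissible triple and put $B=C(f)+\|p\|^2+\|\rho\|^2$. Then $u=h-f$ satisfies $Lu=\psi(p-\psi'f)+(\rho-f)$. By the Cauchy–Schwarz inequality,

$$\langle Lu,u\rangle\le\|p-\psi'f\|^2+\|\rho-f\|^2\le2B.$$

Hence $C(h)^{1/2}\le C(f)^{1/2}+C(u)^{1/2}\le3\sqrt B$. $\square$

### B. An Energy Estimate

If $\mu|\varphi|^2\le1$, expanding the square gives, for every vector $w$ and scalar $d$,

$$|w+\mu\varphi(d-\varphi'w)|^2\le|w|^2+\mu d^2-\mu(\varphi'w)^2.\tag{19}$$

For random variables, $\|\cdot\|$ denotes the $L^2$ norm.

**Lemma A.1:** Let $\varphi_n,f_n,p_n,\rho_n$ be square-integrable and adapted to a filtration with conditional expectations $E_n$, and let $\mu|\varphi_n|^2\le1$. Suppose that $z_0=0$ and, for $n<N$,

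$$z_{n+1}=(I-\mu\varphi_n\varphi_n')z_n+\mu g_n,\tag{20}$$

where $\mu g_n=f_n-E_nf_{n+1}+\mu\varphi_np_n+\mu\rho_n$. Put $\xi_{n+1}=f_{n+1}-E_nf_{n+1}$. Then, with an absolute constant $K$,

$$\begin{aligned}\max_{n\le N}\|z_n\|^2+\mu\sum_{n<N}\|\varphi_n'z_n\|^2\le K\Big[&\max_{n\le N}\|f_n\|^2+\sum_{n<N}\|\xi_{n+1}\|^2\\&+\mu\sum_{n<N}\big(\|\varphi_n'f_n\|^2+\|p_n\|^2\big)+\Big(\mu\sum_{n<N}\|\rho_n\|\Big)^2\Big].\end{aligned}\tag{21}$$

*Proof:* Set $w_n=z_n+f_n$ and $d_n=p_n+\varphi_n'f_n$. Then

$$w_{n+1}=\big[w_n+\mu\varphi_n(d_n-\varphi_n'w_n)\big]+\mu\rho_n+\xi_{n+1}.$$

The last term is orthogonal to the sum of the others, which is $E_nw_{n+1}$. Using (19) and $|a+b|^2\le|a|^2+2b'(a+b)$, we obtain

$$\|w_{n+1}\|^2+\mu\|\varphi_n'w_n\|^2\le\|w_n\|^2+\mu\|d_n\|^2+\|\xi_{n+1}\|^2+2\mu\|\rho_n\|\,\|w_{n+1}\|.$$

Let $W=\max_{n\le N}\|w_n\|$, and put

$$B_1=\|f_0\|^2+\sum_{n<N}\big(\mu\|d_n\|^2+\|\xi_{n+1}\|^2\big),\qquad B_2=\mu\sum_{n<N}\|\rho_n\|.$$

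Summation bounds both $W^2$ and $\mu\sum_{n<N}\|\varphi_n'w_n\|^2$ by $B_1+2WB_2$. Hence $W^2\le2B_1+4B_2^2$, and (21) follows from $z_n=w_n-f_n$. $\square$

### C. Proof of Theorem 3.2

*Step 1: Reduction.* Let $\bar\theta_0=\widehat\theta_0$ and

$$\bar\theta_{n+1}=\bar\theta_n+\mu A_{\alpha_n}v_n,\qquad v_n=\theta_n-\bar\theta_n,\qquad z_n=\widehat\theta_n-\bar\theta_n.$$

Then $z_n$ satisfies (20) with $g_n=g_{\alpha_n,v_n}(Z_n)$. Since $|I-\mu A_i|\le1$, we have $|\bar\theta_n|\le2+\mu n$.

The sequence $\bar\theta_n$ is the Euler scheme for (3). Its one-step maps are nonexpansive and its local error is $O(\mu^2)$. Therefore

$$\sup_{t\le T}|\bar\theta^\mu(t)-X^\mu(t)|\le K\mu.$$

This difference is determined by the regime path, and $\pi(\psi_i\psi_i')\le I$. It thus contributes at most $K\mu^2$ to each squared error, and it suffices to estimate $z_n$.

Put $h_{i,v}=L_i^{-1}g_{i,v}$ and $M=\max_i\max_{|v|\le1}C_i(h_{i,v})^{1/2}$. Lemma 3.1 gives $\Delta/2\le M^2\le9\Delta$. The map $v\mapsto h_{i,v}$ is affine, with linear part $(h_{i,v}-h_{i,-v})/2$. Consequently

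$$C_i(h_{i,v}-h_{i,w})^{1/2}\le M|v-w|,\qquad C_i(h_{i,v})^{1/2}\le M(1+|v|).\tag{22}$$

Write $h_n=h_{\alpha_n,v_n}$ and $f_n=h_n(Z_n)$.

*Step 2: Upper bound.* Let $N=\lceil T/\mu\rceil$ and condition on the regime path. Let $\nu$ be its number of jumps up to time $N$. Every $Z_n$ has conditional law $\pi$. The equation $L_{\alpha_n}h_n=g_{\alpha_n,v_n}$ gives the decomposition required in Lemma A.1, with

$$p_n=\varphi_n'f_n,\qquad\mu\rho_n=\mu f_n+P_{\alpha_n}(h_{n+1}-h_n)(Z_n).$$

By (22), $\|f_n\|+\|p_n\|\le KM$. Also,

$$\|\xi_{n+1}\|^2=\|h_{n+1}\|^2-\|P_{\alpha_n}h_{n+1}\|^2.$$

If $\alpha_{n+1}=\alpha_n$, then $|v_{n+1}-v_n|\le K\mu$. In this case $\|\xi_{n+1}\|^2\le K\mu M^2$ and $\mu\|\rho_n\|\le K\mu M$. At a jump, these quantities are at most $KM^2$ and $KM$.

The right side of (21) is therefore at most $K(1+\nu)^2M^2$. The variable $\nu$ is dominated by a binomial variable with parameters $N$ and $\varepsilon\bar q$, so $E\nu^2\le K$. Averaging over the regime path gives

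$$\max_{n\le N}E|z_n|^2+\mu\sum_{n<N}E(\varphi_n'z_n)^2\le K\Delta.\tag{23}$$

This proves the first inequality in (11).

*Step 3: Uniform bound.* We have $|z_{n+1}|^2\ge|z_n|^2+2z_n'(z_{n+1}-z_n)$. Summing backward from $N$ yields

$$\max_{k\le N}|z_k|^2\le|z_N|^2+2\mu\sum_{n<N}\Big[(\varphi_n'z_n)^2+|\varphi_n'z_n|\,|\varphi_n'v_n+e_n|+|z_n||v_n|\Big].\tag{24}$$

By (23) and the Cauchy–Schwarz inequality, its expectation is at most $K(\Delta+(1+\sigma)\sqrt\Delta)$. The choice $f=0$, $p=\psi_i'v+\eta_i$, $\rho=-A_iv$ in (6) shows that $\Delta\le2(1+\sigma)^2$. This proves (12).

*Step 4: Lower bound.* Choose $(i,v)$ attaining $M$, and start from $\alpha_0=i$ and $\widehat\theta_0=a_i-v$. Now take $N=\lceil1/(2\mu)\rceil$, so that $1/2\le\mu N\le1$. Condition on the absence of jumps up to time $N$. This event has probability at least $(1-\varepsilon\bar q)^N\ge e^{-2\bar q}$.

On this event $v_n=(I-\mu A_i)^nv$, so $|v_n|\le1$ and $|v_n-v|\le\mu n$. By (22), for $n<N$,

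$$C_i(h_n)\ge M^2/4,\qquad\|h_{n+1}-h_n\|\le\mu M.$$

Let $\zeta_{n+1}=h_n(Z_{n+1})-P_ih_n(Z_n)$. The equation for $h_n$ gives

$$z_{n+1}+h_n(Z_{n+1})=(z_n+f_n)+\mu\varphi_n\varphi_n'(f_n-z_n)+\mu f_n+\zeta_{n+1}.$$

The term $\zeta_{n+1}$ is orthogonal to the others, and $\|\zeta_{n+1}\|^2=\|h_n\|^2-\|P_ih_n\|^2$. Expand the square and discard the nonnegative term with coefficient $\mu^2$. Since $2(z_n+f_n)'f_n\ge|f_n|^2-|z_n|^2$, we get

$$\|z_{n+1}+h_n(Z_{n+1})\|^2\ge\|z_n+f_n\|^2+\mu C_i(h_n)-2\mu\|\varphi_n'z_n\|^2-\mu\|z_n\|^2.$$

Subtract $\|h_n\|^2$ from both sides and put $b_n=\|z_n\|^2+2Ez_n'f_n$. Then

$$\mu C_i(h_n)\le b_{n+1}-b_n+2\mu M\|z_{n+1}\|+2\mu\|\varphi_n'z_n\|^2+\mu\|z_n\|^2.$$

Let $Y^2=\max_{n\le N}\|z_n\|^2+\mu\sum_{n<N}\|\varphi_n'z_n\|^2$. We have $b_0=0$ and $b_N\le\|z_N\|^2+2MY$. Summation gives $M^2/8\le2Y^2+4MY$, and hence

$$M\le33Y.\tag{25}$$

Removing the conditioning and using Step 1 gives $Y^2\le K(\mathcal E_T+\mu^2)$. Since $\Delta\le2M^2$, the proof is complete. $\square$

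### D. Proofs of Corollaries 3.3 and 3.4 and Remark 3.5

By (A3), every $f\in H$ satisfies

$$D_i\big((I-P_i)f\big)\le C_i(\mu f)\le3\mu\|f\|^2.\tag{26}$$

*Corollary 3.3.* Part i) follows from (11), and sufficiency in ii) follows from (12).

For necessity, (26) gives $D_i(\psi_i\eta_i)\le3\gamma\sigma^2\to0$. It remains to show that the defect of the model with $\eta_i=0$ tends to zero. Choose $(i,v)$ and $N$ as in Step 4 for that model, and condition on the absence of jumps.

The noise-free sequence $z_n$ is the difference of the sequences $z_n$ for the two noisy runs started at $a_i-v$ and $a_i$. It is bounded by $2$, because both the LMS maps and the averaged maps are nonexpansive. The assumed convergence therefore gives $\max_{n\le N}\|z_n\|\to0$.

Here $g_n=(\varphi_n\varphi_n'-A_i)v_n$ has mean zero and $\mu\|g_n\|^2\le\gamma$. By (20),

$$\mu Ez_n'g_n=-Ev_n'(z_{n+1}-z_n)-\mu Ez_n'A_iv_n.$$

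Summation by parts gives $\mu\sum_{n<N}Ez_n'g_n\le3\max_{n\le N}\|z_n\|$. Expanding the square in (20) gives

$$\|z_{n+1}\|^2-\|z_n\|^2\le2\mu Ez_n'g_n-2(1-\gamma)\mu\|\varphi_n'z_n\|^2+2\mu\gamma.$$

Summing, we find $\mu\sum_{n<N}\|\varphi_n'z_n\|^2\to0$. Thus $Y\to0$, and (25) finishes the proof. $\square$

*Corollary 3.4.* Replace $\psi_i$ by $\widetilde\psi_i=\psi_i1_{\{\mu|\psi_i|^2\le1\}}$ and keep $A_i$. The two runs differ on $[0,T]$ with probability at most

$$\lceil T/\mu\rceil\max_i\pi(|\psi_i|^2>1/\mu),$$

which tends to zero because $\psi_i$ is square-integrable.

Fix $i$, $v$, and a level $\ell$. Put $s=\psi_i'v+\eta_i$ and $u=\psi_is1_{\{|\psi_i|\le\ell\}}\in H$. For $\mu\le\ell^{-2}$, the function (4) of the truncated model equals

$$(u-\pi u)+\widetilde\psi_i\,s1_{\{|\psi_i|>\ell\}}+(\pi u-A_iv).$$

As $\ell\to\infty$, both $\|s1_{\{|\psi_i|>\ell\}}\|$ and $|\pi u-A_iv|$ tend to zero. By the mean ergodic theorem, $u-\pi u$ lies in the closure of the range of $I-P_i$. Equations (6) and (26) now show that the value of $D_i$ at this function tends to zero as $\mu\to0$.

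Since $r,m$ are fixed and (4) is affine in $v$, we obtain $\Delta\to0$. By (12), $\sup_{t\le T}|\widehat\theta^\mu-X^\mu|\to0$ in probability. The coupling in Remark 2.1 gives the asserted weak convergence. $\square$

*Remark 3.5.* Condition on the regime path. For a fixed integer $\ell$, apply Lemma A.1 with $p_n=0$ and

$$f_n=\mu\sum_{j=0}^{\ell-1}(1-j/\ell)E_ng_{n+j},\qquad\rho_n=\frac1\ell\sum_{j=1}^{\ell}E_ng_{n+j}.$$

Boundedness gives $|f_n|\le K\mu\ell$. We may replace $v_{n+j}$ by $v_n$ in $\rho_n$ with error $O(\mu\ell)$, except at the $\ell$ indices preceding each jump. The averaging condition of [19] and boundedness then bound the expectation of the right side of (21) by $o(1)+K\delta_\ell^2$ as $\mu\to0$, where $\delta_\ell\to0$ as $\ell\to\infty$. Apply (24). $\square$

### E. Proof of Theorem 4.1

Let $h=L^{-1}g$. For every $p$, we have $\langle g,h\rangle=\langle g-\psi p,h\rangle+\langle p,\psi'h\rangle$. Also, $\langle g,h\rangle=\langle R^{-1}h,h\rangle+\|\psi'h\|^2$. Since $R$ is self-adjoint and positive, the Cauchy–Schwarz inequality gives

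$$\langle g,h\rangle=\min_p\big\{\|p\|^2+\langle g-\psi p,R(g-\psi p)\rangle\big\},\tag{27}$$

with the minimum attained at $p=\psi'h$. By (9), $D(g)\le4\langle g,h\rangle\le4\langle g,Rg\rangle$.

If $P\ge0$, then $I-P\le I-P^2$, and so

$$\langle g,h\rangle\le C(h)\le9D(g).\tag{28}$$

It remains to compare $\langle u,Ru\rangle$ with $V(u)$. These are the integrals, against the spectral measure of $u$, of

$$\frac{\mu}{\mu+1-x}\qquad\text{and}\qquad k(x)=\frac1{N^2}\sum_{j,l=0}^{N-1}x^{|j-l|}\ge0.$$

For $0\le x\le1$, put $\ell=\min\{N,(1-x)^{-1}\}$. The first function is comparable to $\ell/N$, and $k(x)\le2\ell/N$. At least $\ell N/4$ pairs satisfy $0\le j-l\le\ell/2$, and each has $x^{j-l}\ge1/2$. Thus $k(x)\ge\ell/(8N)$, and the two functions are comparable on $[0,1]$.

On $[-1,0)$ the first function is at most $\mu$. This proves i). Together with (27) and (28), it also proves ii). $\square$

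### F. Proof of Theorem 4.2

*Step 1: Coercivity.* Fix a regime and put

$$B(f)=\mu^{-1}\langle(I-P)f,f\rangle+\|\psi'f\|^2.$$

Let $v=\pi f$ and $g=(\psi\psi'-A)v$. The spectral gap gives $\|f\|^2\le|v|^2+\kappa B(f)$. By (22) and (28), $\langle g,L^{-1}g\rangle\le9\Delta|v|^2$. As $L$ is self-adjoint,

$$\lambda|v|^2\le v'Av=\langle\psi'v,\psi'f\rangle-\langle g,f\rangle\le|v|\sqrt{B(f)}+3\sqrt\Delta\,|v|\sqrt{(1+\kappa)B(f)+|v|^2}.$$

Since $3\sqrt\Delta\le\lambda/2$, this implies $|v|^2\le KB(f)$. Hence

$$B(f)\ge c\|f\|^2.\tag{29}$$

Applied column by column, (29) holds for matrix-valued functions with the Frobenius norm.

*Step 2: Decay of products.* Condition on the regime path. Write

$$\Phi_{n,k}=(I-\mu\varphi_{n-1}\varphi_{n-1}')\cdots(I-\mu\varphi_k\varphi_k'),\qquad\Phi_{k,k}=I.$$

Let $u\in L^4$ be a function of $Z_0,\dots,Z_k$. Set $u_n=\Phi_{n,k}u$ and $\Sigma_n(x)=E[u_nu_n'\mid Z_n=x]$. Omitting the index $\alpha_n$, the Markov property and reversibility give

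$$\Sigma_{n+1}=PF,\qquad F=(I-\mu\psi\psi')\Sigma_n(I-\mu\psi\psi').$$

By (A3), $\|F\|^2+\mu\|\psi'F\|^2\le\|\Sigma_n\|^2$. Since $0\le P\le I$, we also have $\|PF\|^2\le\|F\|^2-\langle(I-P)F,F\rangle$. Therefore (29) yields

$$\|\Sigma_{n+1}\|^2\le\|\Sigma_n\|^2-\mu B(F)\le\|\Sigma_n\|^2-c\mu\|\Sigma_{n+1}\|^2.$$

Now $E|u_n|^2\le\sqrt r\,\|\Sigma_n\|$ and $\|\Sigma_k\|\le(E|u|^4)^{1/2}$. Moreover, $\lambda r\le\operatorname{tr}A_i\le1/\mu$. Thus

$$E|\Phi_{n,k}u|^2\le K\mu^{-1/2}e^{-c\mu(n-k)}(E|u|^4)^{1/2}.\tag{30}$$

*Step 3: Superposition.* Since $|I-\mu A_i|\le1-\lambda\mu$, the bounds $|v_n|\le K$ and $|\bar\theta^\mu-X^\mu|\le K\mu$ hold for all times. Let $N=\lceil1/\mu\rceil$ and $k_j=\max(n-jN,0)$. Then

$$z_n=\sum_{j\ge0}\Phi_{n,k_j}U_j,\qquad U_j=\mu\sum_{k_{j+1}\le k<k_j}\Phi_{k_j,k+1}g_k.$$

The proof of (23), started at time $k_{j+1}$, gives $E|U_j|^2\le K\Delta$. Conditionally on any regime path, (A3) and the fourth moment assumption give $(E|U_j|^4)^{1/4}\le K/\mu$. By nonexpansiveness and (30), the unconditional error satisfies

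$$(E|z_n|^2)^{1/2}\le K\sum_{j\ge0}\min\big\{\sqrt\Delta,\ \mu^{-5/4}e^{-cj}\big\}\le K\big(\sqrt\Delta\log(1/\mu)+\mu\big).$$

This proves (15). $\square$

### G. Proof of Theorem 6.1

*Step 1: The regressors.* For a large integer $J$, let $r=2J$. Identify $\mathbb R^r$ with $\mathbb C^J$, so that $x'y=\operatorname{Re}\sum_j\bar x_jy_j$. Put

$$\delta=\frac{\pi}{4J},\qquad\omega_j=\frac\pi2+j\delta\quad(0\le j<J),\qquad\mu=\frac{\delta}{\log J}.$$

Let $\varphi_n=\sqrt2\,(e^{\mathrm i\omega_j(n+U)})_{j<J}$, with $U$ uniform on $\{0,\dots,8J-1\}$. This process is stationary and ergodic, has period $8J=4r$, and satisfies $|\varphi_n|^2=r$. Also, $\mu r=\pi/(2\log J)\to0$.

Orthogonality of the exponentials shows that the sum of $\varphi_n\varphi_n'$ over a period is $4rI$. A sum over part of a period lies between $0$ and $4rI$. This gives $E\varphi_n\varphi_n'=I$ and (17).

*Step 2: An approximate solution.* Let $b=(1+\mathrm i)/2$. Identify $u\in\mathbb C$ with $(u,0,\dots,0)$. We claim that

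$$|\Phi_{n,k}u-e^{-b\mu(n-k)}u|\le K|u|/\log J\qquad\text{for }0\le\mu(n-k)\le T.\tag{31}$$

A time shift conjugates the product by a diagonal unitary matrix. We may therefore take $k=U=0$ and $|u|=1$. Set

$$\zeta=1-\mu b,\qquad\beta_j=\zeta e^{\mathrm ij\delta},\qquad\widetilde\beta_j=-\bar\zeta e^{\mathrm ij\delta},$$

and note that $|\zeta|\le1$. Define

$$s_n=\sqrt2\operatorname{Re}\big(ub\zeta^ne^{-\mathrm i\omega_0n}\big),\qquad x_{n,j}=\frac{\mu ub\,\beta_j^n}{1-\beta_j}+\frac{\mu\bar u\bar b\,\widetilde\beta_j^{\,n}}{1-\widetilde\beta_j}.$$

Direct substitution gives $x_{n+1}=x_n-\mu\varphi_ns_n$.

For large $J$, we have $|1-\widetilde\beta_j|\ge1$ for all $j$, and $|1-\beta_j|\ge j\delta/2$ for $j\ge1$. Since $1-\beta_0=\mu b$,

$$|x_n-\zeta^nu|^2\le K\big(\mu^2/\delta^2+J\mu^2\big)\le K/\log^2J.\tag{32}$$

For $j\ge1$,

$$\frac{\mu}{1-\beta_j}=\frac{\mathrm i\mu}{j\delta}+O\Big(\mu+\frac{\mu^2}{j^2\delta^2}\Big).$$

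As $1/b=1-\mathrm i$, summation gives

$$\sum_{j=0}^{J-1}\frac{\mu}{1-\beta_j}=\frac1b+\mathrm i+O(1/\log J)=1+O(1/\log J).$$

Consequently,

$$\varphi_n'x_n=\sqrt2\operatorname{Re}\Big(ub\zeta^ne^{-\mathrm i\omega_0n}\sum_j\frac{\mu}{1-\beta_j}\Big)+O(\mu J)=s_n+O(1/\log J).$$

The difference $w_n=\Phi_{n,0}u-x_n$ satisfies $w_{n+1}=w_n+\mu\varphi_n(d_n-\varphi_n'w_n)$, with $d_n=s_n-\varphi_n'x_n$. By (19) and (32), $|w_n|\le K/\log J$ for $\mu n\le T$. Since $\zeta^n=e^{-b\mu n}+O(\mu)$, (31) follows.

*Step 3: Switching.* In the absence of noise,

$$\theta_n-\widehat\theta_n=\Phi_{n,0}(\theta_0-\widehat\theta_0)+\sum_{k=1}^n\Phi_{n,k}(\theta_k-\theta_{k-1}).$$

Multiplication by $b$ is the matrix in (18). Hence $\theta_n-Y^\mu(n\mu)$ satisfies the same formula with $\Phi_{n,k}$ replaced by $e^{-b\mu(n-k)}$. By (31),

$$\sup_{t\le T}|\widehat\theta^\mu(t)-Y^\mu(t)|\le K(1+\nu)/\log J,$$

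where $\nu$ is the number of jumps up to time $T/\mu$. Since $E\nu^2\le K$, the theorem follows. $\square$
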